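\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Fut}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pg}{P^{\mathrm{gen}}}
\newcommand{\Pc}{P^{\mathrm{con}}}
\newcommand{\Ps}{P^{\mathrm{sam}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}

\title{\bf Peak Estimation of Time Delay Systems using $k$-Point Functionals:\\ Lower Bounds and Optimal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how accurately the peak of a state function along a Delay Differential Equation (DDE) with one constant delay can be bounded by Krasovskii-type functionals whose kernels read at most $k$ past values at a time. The occupation measure program of Miller, Korda, Magron and Sznaier has $k=1$, and their double-integral refinement has $k=2$. For one fixed linear time-invariant system with a clock, a box of histories and a cubic objective, no finite $k$ is exact. The gap is $\Omega(k^{-4})$ for arbitrary kernels, $\Omega(k^{-3})$ if domination of the objective is checked under the integral sign, and $\Omega(k^{-2})$ for functions of $k$ samples. All three exponents are optimal when discontinuous kernels and point evaluations are allowed and the functional is tested only on segments obeying explicit local regularity conditions. In that setting, every $C^2$ problem whose trajectories stay in the compact state set has gaps $O(k^{-4}\log^2k)$, $O(k^{-3}\log k)$ and $O(k^{-2})$. For a second fixed polynomial system, constant accuracy requires $k$ to grow exponentially with the time horizon.
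\end{abstract}

\section{Introduction}

This paper measures how far the peak bounds of Miller, Korda, Magron and Sznaier \cite{mkms} can be improved by using richer functionals of the recent past. Time is scaled so that the delay equals $1$. For a class $\hs$ of admissible histories, the quantity to be bounded is
\begin{subequations}\label{eq:peak}
\begin{align}
P^*=&\sup_{t^*\in[0,T],\ x(\cdot)} p(x(t^*))\\
&\dot x(t)=f(t,x(t),x(t-1)) && t\in[0,T] \label{eq:dde}\\
&x|_{[-1,0]}\in\hs.
\end{align}
\end{subequations}
The work in \cite{mkms} bounds $P^*$ by a Linear Program (LP) in occupation measures. Its dual searches for a nonincreasing functional made of a function of the present state and one integral over the last delay interval. Appendix D of \cite{mkms} proposes partitions and double integrals to reduce conservatism. Continuing in this direction leads to kernels that read $k$ past values jointly. The number $k$ will be called the order. Kernels are otherwise unrestricted, so a gap at order $k$ cannot be removed by raising polynomial degrees or refining partitions.

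Earlier results suggest that a small order could be enough. Without delay, functions of the present state give exact bounds under compactness and regularity assumptions \cite{lewis,fg}. Quadratic functionals of order two characterize exponential stability of linear DDEs \cite{kz}, and finite-dimensional families of them already suffice \cite{bsg}. Low-order functionals also underlie sum-of-squares tests for safety and stability of nonlinear DDEs \cite{pj,ppl}.

Higher-order functionals appear for partial differential equations, as polynomials of integrals \cite{fantuzzi} and through infinite-dimensional moments \cite{hikv}. Exactness of a finite-dimensional measure relaxation was recently proved for a class of semilinear parabolic equations \cite{lebarbe}. Gaps are known for particular relaxations, such as those for control with several delays \cite{rv} and for vector-valued variational problems \cite{krz}. To the author's knowledge, neither a lower bound valid at every order nor a convergence rate in the order was known for \eqref{eq:peak}.

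Three groups of results are proved here:
\begin{itemize}
\item One fixed linear system with a clock and a cubic objective has gaps $\Omega(k^{-4})$, $\Omega(k^{-3})$ and $\Omega(k^{-2})$ for the general, conic and sampled certificates of Definition \ref{def:cert} (Theorem \ref{thm:lower}).
\item These rates are attained, up to logarithms, for every $C^2$ problem whose trajectories stay in the compact state set (Theorem \ref{thm:upper}). This is an existence result. It uses point evaluations, discontinuous kernels, and the local regularity conditions of Definition \ref{def:reg}.
\item One fixed polynomial system needs order $\Omega(e^{T/4})$ for constant accuracy (Theorem \ref{thm:long}). Letting the functional see any fixed number of delay intervals does not restore exactness for all systems (Theorem \ref{thm:memory}).
\end{itemize}

The proofs borrow from complexity theory. Symmetrization is due to Minsky and Papert \cite{mp}, and it is combined with Markov's inequality as in Nisan and Szegedy \cite{ns}. Boolean symmetrization alone is too coarse for the exponent $4$, so Lemma \ref{lem:sym} also hides a fractional part by additive secret sharing (see \cite{bmtw} for other links between secret sharing and polynomial degree). The distinction between conic and general certificates parallels that between nonnegative-literal degree and sum-of-squares degree in \cite{klw}. Encoding data in disjoint bumps, and treating an interpolant separately from its residual, are standard devices in the complexity of integration \cite{novak}.

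Section \ref{sec:prelim} collects notation, and Section \ref{sec:program} defines the certificates. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:ext} treats long horizons and longer memory. Section \ref{sec:concl} lists what remains open. Appendix \ref{app:sens} proves two sensitivity lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The Euclidean norm is $|\cdot|$ and the supremum norm is $\|\cdot\|$. The indicator of a statement is $\one\{\cdot\}$, and $(a)_i=a(a-1)\cdots(a-i+1)$. Markov's inequality will be used in the following form: a real polynomial $q$ of degree at most $k$ satisfies, on any interval of length $D$,
\begin{equation}\label{eq:markov}
\|q'\|\le \frac{k^2}{D}\,(\max q-\min q).
\end{equation}

\subsection{Time Delay Systems}
The \emph{segment} of $x$ at time $t$ is $x_t=x|_{[t-1,t]}$, written in absolute time. As in \cite{mkms}, the admissible class $\hs$ consists of all piecewise continuous histories whose graph lies in a given set $H_0\subseteq[-1,0]\times X$, and a jump at time $0$ is allowed. Switching from one admissible history to another at some time therefore gives an admissible history. An \emph{admissible trajectory} is a solution of \eqref{eq:dde} with history in $\hs$.

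\subsection{Local Functions}
A function $W$ on $[0,1]^N$ is \emph{$k$-local} if it is a finite sum of integrals $\int W_s\,d\mu(s)$, where $\mu$ is a nonnegative measure and each $W_s$ depends on at most $k$ coordinates. These coordinates may vary with $s$. The function is \emph{conic} if all the $W_s$ can be taken nonnegative.

\section{Peak Functional Program}\label{sec:program}

\subsection{Assumptions}
Problem \eqref{eq:peak} is studied under three assumptions:
\begin{enumerate}
\item[A1] The set $X\subset\R^n$ is compact, $\hs$ is nonempty, and $2\le T<\infty$;
\item[A2] The functions $f:\R\times\R^{2n}\to\R^n$ and $p:\R^n\to\R$ are $C^2$;
\item[A3] Every admissible trajectory exists and stays in $X$ on $[0,T]$.
\end{enumerate}
Let $M_1$ be the maximum of $|f|$ on $[0,T]\times X^2$. Let $L$ be the Lipschitz constant of $f$ there, for the sum of the distances in its three arguments. Set $M_2=L(1+2M_1)$.

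\subsection{Regular Segments}
Solutions are Lipschitz after time $0$ and have a Lipschitz derivative after time $1$. Certificates will be allowed to use this local information.

\begin{defn}\label{def:reg}
The set $\Reg_t$ of \textbf{regular segments} consists of all $w:[t-1,t]\to X$ with the following properties, where every interval is intersected with $[t-1,t]$:
\begin{enumerate}
\item[R1] On $[-1,0]$, $w$ agrees with an admissible history.
\item[R2] On $[0,T]$, $w$ is $M_1$-Lipschitz. On $[0,1]$, $\dot w(s)=f(s,w(s),\xi(s-1))$ almost everywhere for some $\xi\in\hs$.
\item[R3] If $t>1$, then $w$ has an $M_2$-Lipschitz derivative on $[1,T]$, and $\dot w(t)=f(t,w(t),w(t-1))$.
\end{enumerate}
\end{defn}

A solution that starts from a regular segment has regular segments while it stays in $X$. Indeed, R1 and R2 persist by switching histories. The map $s\mapsto f(s,x(s),x(s-1))$ is $M_2$-Lipschitz for $s\ge1$, and the last condition in R3 prevents a jump of $\dot x$ at the starting time.

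For $t\le1$, every $w\in\Reg_t$ lies on an admissible trajectory, whose history is $\xi$ on $[-1,t-1)$ and $w$ on $[t-1,0]$. For $t\ge2$, every $X$-valued solution started at time $0$ has $x_t\in\Reg_t$, whether or not its history is admissible.

\subsection{Certificates}
A functional on $\Reg_t$ has \textbf{order $k$} if it is a finite sum of terms
\begin{equation}\label{eq:order}
\int_{[t-1,t]^k}\psi\big(s,w(t),w(s_1),\dots,w(s_k)\big)\,d\mu(s).
\end{equation}
Here $\mu$ is a finite nonnegative measure, possibly with atoms. The only condition on the kernel $\psi$ is that the integral exists and is finite for each $w\in\Reg_t$. For example, a polynomial of degree $k$ in any number of single integrals has order $k$.

\begin{defn}\label{def:cert}
A \textbf{general certificate} of order $k$ for the bound $\gamma$ is a family $(V_t)_{t\in[0,T]}$ of functionals of order $k$ such that
\begin{subequations}\label{eq:cert}
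\begin{align}
&V_0(w)\le\gamma && \forall w\in\hs \label{eq:c1}\\
&V_t(w)\ge p(w(t)) && \forall t\in[0,T],\ w\in\Reg_t \label{eq:c2}\\
&V_{t'}(x_{t'})\le V_t(x_t) && \text{for all $X$-valued solutions on $[t,t']\subseteq[0,T]$ with $x_t\in\Reg_t$.} \label{eq:c3}
\end{align}
\end{subequations}
It is \textbf{conic} if each $V_t(w)-p(w(t))$ is a finite sum of terms \eqref{eq:order} whose integrands are nonnegative for all $w\in\Reg_t$. It is \textbf{sampled} if each $V_t$ is a function of $w(t)$ and of the values of $w$ at $k$ times that depend only on $t$.
\end{defn}

The infima of $\gamma$ over the three classes satisfy
\[
P^*\le\Pg_k\le\Pc_k\le\Ps_k .
\]
Requiring smooth kernels, or imposing \eqref{eq:cert} on all piecewise continuous segments, can only increase these values. The lower bounds below therefore cover those formulations as well.

\begin{rmk}\label{rmk:source}
A feasible point $(\gamma,\xi,v,\phi)$ of the dual LP (18) of \cite{mkms} defines
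\[
V_t(w)=v(t,w(t))-\int_{t-1}^{\min(t,T-1)}\phi(s+1,w(s))\,ds .
\]
Its constraints include $v\ge p$ and $\phi\le0$, and they make $V$ a conic certificate of order one for the dual objective value. Adding double integrals and checking signs under the integral, as proposed in Appendix D of \cite{mkms}, leads to conic certificates of order two.
\end{rmk}

\section{Lower Bounds}\label{sec:lower}

This section shows that a nonnegative $k$-local function cannot rise quickly when the sum of its arguments crosses a threshold. It then builds a DDE that demands such a rise. Throughout,
\[
k\ge1,\qquad N=6k,\qquad \Sigma(\sigma)=\sum_{i=1}^N\big(\sigma_i-\tfrac12\big).
\]

\subsection{Symmetrization with Fractional Sums}

\begin{lem}\label{lem:sym}
Let $Q\ge1$ be an integer. For the integers $j\in[2kQ,4kQ]$ there are finitely supported random vectors $\sigma^j\in[0,1]^N$ with $\sum_i\sigma^j_i=j/Q$, such that for every $k$-local $W$ the map $j\mapsto\E W(\sigma^j)$ is a polynomial of degree at most $k$.
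\end{lem}

\begin{proof}
For $\alpha\in\{0,\dots,Q-1\}^{2k}$ write $S(\alpha)=\sum_i\alpha_i$. Draw $\alpha$ uniformly subject to $S(\alpha)\equiv j \pmod Q$. Then $(j-S(\alpha))/Q$ is an integer in $[0,4k]$. Draw $\beta\in\{0,1\}^{4k}$ uniformly among the vectors with that number of ones, and set $\sigma^j=(\alpha/Q,\beta)$.

By linearity it suffices to treat the probability of an event that prescribes the digits $\alpha_A=\alpha_A^0$ and the bits in a set $B$, where $|A|+|B|\le k$. Suppose that $i$ bits are prescribed to be one and $i'$ to be zero. Given that $\beta$ has $a$ ones, this bit pattern has probability
\[
\pi(a)=(a)_i\,(4k-a)_{i'}\,/\,(4k)_{i+i'},
\]
a polynomial of degree $|B|$. Let $\E_0$ denote expectation over independent uniform digits. The congruence has probability $1/Q$ under $\E_0$, and $Q\one\{S\equiv j\}=\sum_{\omega^Q=1}\omega^{S-j}$. The probability of the event is therefore
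\[
\sum_{\omega^Q=1}\omega^{-j}\ \E_0\Big[\omega^{S(\alpha)}\,\one\{\alpha_A=\alpha_A^0\}\ \pi\Big(\frac{j-S(\alpha)}{Q}\Big)\Big].
\]
Expand the last factor into monomials in $\alpha$. A monomial and the indicator together involve at most $k$ of the $2k$ digits. Some digit $\alpha_l$ thus enters only through $\omega^{\alpha_l}$, which has mean zero when $\omega\ne1$. Only the term $\omega=1$ remains, and it is a polynomial in $j$ of degree at most $|B|$.
\end{proof}

\begin{lem}\label{lem:rise}
Let $W\ge0$ be $k$-local on $[0,1]^N$, with $W\le\gamma$ on $\{\Sigma\le0\}$. Write $W_*(a)=\inf\{W(\sigma):\Sigma(\sigma)=a\}$. Then:
\begin{enumerate}
\item[(a)] $W_*(2/N)\le2\gamma$;
\item[(b)] $W_*(1)\le2\gamma$ if $W$ is conic;
\item[(c)] $W_*(5N/12)\le\gamma$ if $W$ depends on at most $k$ coordinates.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply Lemma \ref{lem:sym} with $Q=3k$, and let $q(j)=\E W(\sigma^j)$. Put $j_1=3kQ+1$ and $\bar q=q(j_1)$. Since $\Sigma(\sigma^{j_1})=1/Q=2/N$, it suffices to show that $\bar q\le2\gamma$. Suppose that $\bar q>2\gamma$, and consider the interval $[2kQ+1,j_1]$ of length $3k^2$. At its integers $j<j_1$ one has $\Sigma(\sigma^j)\le0$, so $0\le q(j)\le\gamma$. Every point is within $1/2$ of an integer, and hence $\max q-\min q\le \bar q+\|q'\|$. Inequality \eqref{eq:markov} gives $\|q'\|\le(\bar q+\|q'\|)/3$, that is, $\|q'\|\le \bar q/2$. This contradicts $q(j_1)-q(j_1-1)\ge \bar q-\gamma>\bar q/2$.

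(b) Let $\sigma$ be uniform among the vectors in $\{0,1\}^N$ with $a$ ones. A pattern of $i$ ones and $i'$ zeros, with $i+i'\le k$, has probability $(a)_i(N-a)_{i'}/(N)_{i+i'}$. Raising $a$ from $3k$ to $3k+1$ multiplies this by at most $(3k+1)/(3k+1-i)\le2$. The mean of each nonnegative $W_s$ thus at most doubles, and so does the mean of $W$. The two values of $\Sigma$ are $0$ and $1$.

(c) Start from $\sigma=(\frac12,\dots,\frac12)$ and raise to $1$ any $5k$ coordinates that $W$ ignores.
\end{proof}

\subsection{A Linear System with a Gap at Every Order}

Take $T=3$, $X=[-5,5]^6$, and the state $x=(u,v,r,b,y,c)$ with dynamics
\begin{equation}\label{eq:example}
\begin{aligned}
\dot u&=0, & \dot v&=u(t-1), & \dot r&=v,\\
\dot b&=v(t-1), & \dot y&=b(t-1)-r+2v-2u(t-1), & \dot c&=1 .
\end{aligned}
\end{equation}
Admissible histories take values in the box
\[
u\in[0,1],\qquad y\in[-1,0],\qquad v=r=b=c=0,
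\]
and the objective is $p(x)=(c-2)^2y$.

\begin{thm}\label{thm:lower}
This problem satisfies A1--A3 and has $P^*=0$. For every $k\ge1$,
\[
\Pg_k\ge\frac1{60\,(6k)^4},\qquad \Pc_k\ge\frac1{120\,(6k)^3},\qquad \Ps_k\ge\frac1{144\,(6k)^2}.
\]
\end{thm}

\begin{proof}
Consider any history with $u\in[0,1]$, $|y|\le1$ and $v=r=b=c=0$. Put $a(s)=u(s-1)$ for $s\ge0$, and extend $a$ and $r$ by zero to $s<0$. Then $\ddot r=a$, $b(t)=r(t-1)$, and
\begin{equation}\label{eq:y}
y(t)=y(0)-\frac12\int_{t-2}^t(s-t+2)^2a(s)\,ds .
\end{equation}
Indeed, the right-hand side equals $y(0)$ at $t=0$, and its derivative is
\[
-2a(t)+\int_{t-2}^t(s-t+2)\,\ddot r(s)\,ds=-2a(t)+2\dot r(t)-r(t)+r(t-2).
\]
Since $0\le a\le1$, the solution stays in $X$ and has $y(t)\le y(0)$. Admissible trajectories therefore have $p\le0$, with equality at $t=2$. This proves A3 and $P^*=0$.

Let $\varphi(s)=s^2(1-s)^2/2$ on $[0,1]$ and $\varphi=0$ elsewhere. This function is $C^1$, with $|\ddot\varphi|\le1$ and $\int\varphi=1/60$. For $\sigma\in[0,1]^N$ define
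\begin{equation}\label{eq:rho}
\rho_\sigma(s)=N^{-2}\sum_{i=1}^N\big(\sigma_i-\tfrac12\big)\varphi(Ns-i+1),
\qquad\text{so that}\qquad
\int_0^1\rho_\sigma=\frac{\Sigma(\sigma)}{60N^3}.
\end{equation}
Let $x^\sigma$ be the solution whose history has $v=r=b=c=0$ and
\[
u(s-1)=\tfrac12+\ddot\rho_\sigma(s)\quad(0\le s<1),\qquad u(0)=0,\qquad y\equiv\int_0^1\rho_\sigma ,
\]
with right derivatives taken at the breakpoints. This history is admissible exactly when $\Sigma(\sigma)\le0$. For all $\sigma$, the solution stays in $X$, has $a=0$ on $[1,3]$, and has $x^\sigma_2\in\Reg_2$.

Now examine the segment $x_2^\sigma$. The functions $\rho_\sigma$ and $\dot\rho_\sigma$ vanish at $0$ and $1$, so $u,v,r,c$ do not depend on $\sigma$ on $[1,2]$. For $t\in[1,2]$, two integrations by parts give
\[
\frac12\int_0^1(s-t+2)^2\,\ddot\rho_\sigma(s)\,ds=\int_0^1\rho_\sigma=y(0).
\]
By \eqref{eq:y}, $y$ does not depend on $\sigma$ on $[1,2]$ either. The remaining component is $b(t)=(t-1)^2/4+\rho_\sigma(t-1)$. Hence each value $x^\sigma(s)$ with $s\in[1,2]$ depends on at most one coordinate of $\sigma$, and $x^\sigma(2)$ depends on none.

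Let $V$ be a certificate of order $k$ for the bound $\gamma$, and put $W(\sigma)=V_2(x^\sigma_2)$. By the previous paragraph, $W$ is $k$-local. Because $p(x^\sigma(2))=0$, constraint \eqref{eq:c2} gives $W\ge0$, and $W$ is conic if $V$ is conic. If $V$ is sampled, then $W$ depends on at most $k$ coordinates. Constraints \eqref{eq:c1} and \eqref{eq:c3} give $W\le\gamma$ on $\{\Sigma\le0\}$. Finally, $y(3)=y(0)$ by \eqref{eq:y}, so
\[
W(\sigma)\ge V_3(x_3^\sigma)\ge p(x^\sigma(3))=\frac{\Sigma(\sigma)}{60N^3}.
\]
The three parts of Lemma \ref{lem:rise} give the three bounds.
\end{proof}

\begin{rmk}
The free stopping time causes this gap. For one fixed time $\theta$, the map $x_t\mapsto p(x(\theta))$ has order one, because \eqref{eq:example} is linear apart from the clock. It is conserved on $[0,\theta]$ and proves $p(x(\theta))\le0$ exactly. The obstruction comes from having to dominate the values at $\theta=2$ and $\theta=3$ with a single functional.
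\end{rmk}

\begin{rmk}
Each derivative $\dot x^\sigma(s)$ with $s\in[1,2]$ also depends on at most one coordinate. Theorem \ref{thm:lower} therefore persists when kernels may read $\dot w(s_1),\dots,\dot w(s_k)$, as delay-dependent functionals do. Moreover, $f$ is affine and $X$ is convex. By Remark \ref{rmk:source} and the strong duality of \cite[Theorem 3.3]{mkms}, the case $k=1$ contradicts the exactness conjectured in \cite[Conjecture 3.1]{mkms}. The theorem shows that no increase of the order repairs this.
\end{rmk}

\section{Upper Bounds}\label{sec:upper}

This section shows that no problem satisfying A1--A3 has worse exponents than \eqref{eq:example}.

\begin{thm}\label{thm:upper}
Under A1--A3 there are constants $C$ and $k_0$, depending on the problem, such that for all $k\ge k_0$,
\[
\Pg_k-P^*\le \frac{C\log^2k}{k^4},\qquad \Pc_k-P^*\le\frac{C\log k}{k^3},\qquad \Ps_k-P^*\le\frac{C}{k^2}.
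\]
\end{thm}

Samples at spacing $h$ predict each future value of $p$ to within $O(h^2)$, and one extra integral improves this to $O(h^4)$. A sum of rapidly growing polynomials then replaces the maximum of the predictions. Times $t<2$ need separate treatment, because part of the segment is then only Lipschitz.

\subsection{Setup}
Multiply $f$ and $p$ by cutoff functions, so that they have compact support and are unchanged near $[0,T]\times X^2$ and $X$. By A3 this changes neither the admissible trajectories nor $P^*$. In this section and in Appendix \ref{app:sens}, the constants $M_1,M_2$ are computed from the global bounds on $f$, and the requirement $w(s)\in X$ in Definition \ref{def:reg} is weakened to $\operatorname{dist}(w(s),X)\le M_1\max(s,0)$. The sets $\Reg_t$ grow but stay uniformly bounded. Every solution starting in $\Reg_t$ now has regular segments up to time $T$. A certificate on the larger sets restricts to a certificate for the original problem.

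Fix an integer $\nu\ge2$ and put $h=1/\nu$. The \emph{nodes} at time $t$ are $t-1$, $t$, and the points of $h\Z$ between them. There are at most $\nu+1$ nodes besides $t$. The piecewise linear interpolant $\bar w$ of $w\in\Reg_t$ at the nodes satisfies
\begin{equation}\label{eq:interp}
|w-\bar w|\le M_2h^2\quad\text{on }[t-1,t]\cap[1,T].
\end{equation}
Below, $C$ and all implied constants depend only on the problem data.

\subsection{Predictions after Time Two}
Fix a target time $\theta\in[2,T]$, which is suppressed from the notation. For $2\le t\le\theta$ and a continuous $w:[t-1,t]\to\R^n$, let $x$ be the solution with $x_t=w$, and put $G_t(w)=p(x(\theta))$. Let $A_0(s)$ and $A_1(s)$ be the Jacobians of $f$ along $x$ in the present and delayed states. The adjoint $\ell$ vanishes on $(\theta,\infty)$ and solves
\begin{equation}\label{eq:adjoint}
-\dot\ell(s)=A_0(s)^\top\ell(s)+A_1(s+1)^\top\ell(s+1)\quad\text{on }[t,\theta],\qquad \ell(\theta)=\nabla p(x(\theta)).
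\end{equation}
Set $K_t(s;w)=A_1(s+1)^\top\ell(s+1)$ for $s\in[t-1,t]$. The first two derivatives of $f$ and $p$ are bounded. By Gr\"onwall's inequality, $\ell$ and $K_t$ are therefore bounded by $C$ and are $C$-Lipschitz in $w$ for the supremum norm. Pairing \eqref{eq:adjoint} with the variational equation identifies the derivative of $G_t$, and gives
\begin{equation}\label{eq:taylor}
G_t(w+\delta)=G_t(w)+\ell(t)\cdot\delta(t)+\int_{t-1}^tK_t(s;w)\cdot\delta(s)\,ds+O(\|\delta\|^2).
\end{equation}
The corrected prediction for $w\in\Reg_t$ is
\[
\tilde G_t(w)=G_t(\bar w)+\int_{t-1}^tK_t(s;\bar w)\cdot\big(w(s)-\bar w(s)\big)\,ds .
\]
At the target time, $G_\theta(\bar w)=\tilde G_\theta(w)=p(w(\theta))$.

\begin{lem}\label{lem:late}
Along a solution with regular segments, and for times in $[2,\theta]$, the map $t\mapsto G_t(\bar x_t)$ is $Ch^2$-Lipschitz and the map $t\mapsto\tilde G_t(x_t)$ is $Ch^4$-Lipschitz.
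\end{lem}

The kernel $K_2(s;\bar z)$ depends on samples of $z$ later than $s$. The next lemma compresses this dependence into polynomially many labels.

\begin{lem}\label{lem:label}
There are a labelling $\Lambda$ of $\Reg_2$ by at most $h^{-C}$ labels and a kernel $\hat K(s;z)$ bounded by $C$, with the following properties. The label $\Lambda(z)$ depends only on the node values of $z$. The value $\hat K(s;z)$ depends only on $s$, on $\Lambda(z)$, and on the values of $z$ on $h\Z\cap[1,s]$. For every $z\in\Reg_2$, the number
\[
J(z)=G_2(\bar z)+\int_1^2\hat K(s;z)\cdot\big(z(s)-\bar z(s)\big)\,ds
\]
is within $Ch^4$ of both $G_2(z)$ and $\tilde G_2(z)$.
\end{lem}

Both lemmas are proved in Appendix \ref{app:sens}.

\subsection{Continuations before Time Two}
Let $1\le t\le2$ and $w\in\Reg_t$. Consider the solutions $x$ on $[t,2]$ whose initial segment $x_t$ is regular and agrees with $w$ on $\{t-1\}\cup[1,t]$. Let $\Fut_t(w)\subseteq\Reg_2$ be the nonempty set of their final segments $x_2$.

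\begin{lem}\label{lem:fut}
The sets $\Fut_t$ have the following properties:
\begin{enumerate}
\item[(a)] Every element of $\Fut_1(w)$ lies on an admissible trajectory, and $\Fut_2(w)=\{w\}$.
\item[(b)] Along a solution with regular segments, $\Fut_{t'}(x_{t'})\subseteq\Fut_t(x_t)$ for $1\le t\le t'\le2$.
\item[(c)] The set $\{z|_{[t,2]}:z\in\Fut_t(w)\}$ depends on $w$ only through $w(t-1)$, $w(1)$ and $w(t)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Every segment in $\Reg_1$ lies on an admissible trajectory. The second claim is immediate.

(b) Let the solution $x'$ produce an element of $\Fut_{t'}(x_{t'})$. Define $x''=x$ on $[t-1,t'-1]$ and $x''=x'$ on $[t'-1,2]$. The pieces match at $t'-1$, and $x''=x$ on $[1,t']$. Thus $x''$ solves \eqref{eq:dde} on $[t,t']$ because $x$ does, and on $[t',2]$ because $x'$ does. The segment $x''_t$ inherits R1 and R3 from $x_t$, and satisfies R2 by switching histories. Hence $x'_2=x''_2\in\Fut_t(x_t)$.

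(c) Let $w'\in\Reg_t$ share the three values with $w$, and let $x$ produce an element of $\Fut_t(w)$. Overwrite $x$ by $w'$ on $[1,t]$. The segment at time $t$ remains regular. The solution on $[t,2]$ is unchanged, since it is determined by $x(t)$ and $x|_{[t-1,1]}$.
\end{proof}

In particular, the functional
\[
U_t(w)=\sup\{p(z(s)):z\in\Fut_t(w),\ t\le s\le2\}
\]
depends on three node values and is nonincreasing along solutions. It satisfies $U_t(w)\ge p(w(t))$ and $U_1\le P^*$.

\subsection{Assembly of the Certificate}
Let $\theta$ range over $(2+h^4\Z)\cap[2,T]$. Let $C_1$ exceed $M_1\|\nabla p\|$ and the constants in Lemmas \ref{lem:late} and \ref{lem:label}. For $1\le t\le2$, define one pair of functionals for each $\theta$ and each of its labels $\lambda$:
\[
B_t(w)=\sup G_2(\bar z),\qquad \Phi_t(w)=\sup J(z)-C_1h^4 .
\]
Both suprema run over $z\in\Fut_t(w)$ with $\Lambda(z)=\lambda$, and $\sup\emptyset=-\infty$. For $t>2$, define one pair for each $\theta$:
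\begin{align*}
B_t(w)&=G_t(\bar w)-C_1h^2t, & \Phi_t(w)&=\tilde G_t(w)-C_1h^4t && (t\le\theta),\\
B_t(w)&=p(w(t))-C_1(t-\theta+h^2\theta), & \Phi_t(w)&=p(w(t))-C_1(t-\theta+h^4\theta) && (t>\theta).
\end{align*}

\begin{lem}\label{lem:pairs}
There is a number $R=C_2h^2>0$, with $C_2$ independent of $h$, such that:
\begin{enumerate}
\item[(a)] Every pair has $\Phi_1\le P^*$.
\item[(b)] Along a solution with regular segments, both members of each pair are nonincreasing on $[1,2]$ or on $(2,T]$, respectively. For $t>2$, the pair with target $\theta$ is bounded above by the pair $(\theta,\Lambda(x_2))$ at time $2$.
\item[(c)] $B_t$ is a function of the node values. Where $B_t>-\infty$, one has $\Phi_t=B_t+\int_{t-1}^t\chi(s)\,ds$, in which $|\chi|\le R$ and $\chi(s)$ depends only on $s$, $w(s)$ and the node values.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $z\in\Fut_1(w)$, Lemmas \ref{lem:label} and \ref{lem:fut}(a) give $J(z)-C_1h^4\le G_2(z)\le P^*$.

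(b) Use Lemma \ref{lem:fut}(b) on $[1,2]$, Lemma \ref{lem:late} on $[2,\theta]$, and $C_1\ge M_1\|\nabla p\|$ after $\theta$. The last two definitions agree at $t=\theta$. The comparison at time $2$ follows from $J-C_1h^4\ge\tilde G_2-2C_1h^4$.

(c) For $t>2$ this follows from the definitions and \eqref{eq:interp}. Let $t\le2$. All competitors $z$ in the suprema have label $\lambda$ and equal $w$ on $[1,t]$. For $s\le t$ they therefore share one value $\hat K(s)$ of $\hat K(s;z)$, which is determined by the node values of $w$. Put $I(w)=\int_1^t\hat K\cdot(w-\bar w)\,ds$. Then
\[
J(z)-I(w)=G_2(\bar z)+\int_1^t\hat K(s)\cdot(\bar w-\bar z)\,ds+\int_t^2\hat K(s;z)\cdot(z-\bar z)\,ds .
\]
This expression, the value $G_2(\bar z)$, and the label of $z$ depend only on the node values of $w$ and on $z|_{[t,2]}$. By Lemma \ref{lem:fut}(c), both $B_t$ and $\Phi_t-I$ are functions of the node values. By \eqref{eq:interp}, both $I$ and $\Phi_t-B_t$ are $O(h^2)$. Take
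\[
\chi(s)=(\Phi_t-I-B_t)+\one\{s\ge1\}\,\hat K(s)\cdot\big(w(s)-\bar w(s)\big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\nu=\lfloor(k-2)/3\rfloor$, and set $U_t=-\infty$ for $t>2$. Each certificate is defined below for $t\ge1$. For $t<1$ it is set equal to the constant $\gamma$, where $\gamma\ge P^*$ is an upper bound on $V_1$. This is valid because regular segments at those times lie on admissible trajectories.

\emph{Sampled certificates.} Let $V_t$ be $C_1(1+T)h^2$ plus the maximum of $P^*$, $U_t$ and all the $B_t$. It is a function of the node values, and is nonincreasing by Lemma \ref{lem:pairs}(b). It dominates $p(w(t))$ through $U_t$ when $t\le2$, and through the pair with $t-h^4\le\theta<t$ when $t>2$. Since $B_1\le P^*+R$, one may take $\gamma=P^*+O(h^2)$.

\emph{Choice of polynomial.} For conic and general certificates respectively, take
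\[
q(a)=(1+a)^\nu\qquad\text{and}\qquad q(a)=\int_{-1}^a\mathsf T_\nu(1+2s)^2\,ds,
\]
where $\mathsf T_\nu$ is the Chebyshev polynomial. Both have degree at most $2\nu+1$, are nonnegative and nondecreasing on $[-1,\infty)$, and satisfy $q(0)\le1$. For $0<a\le1$, the first is at least $e^{\nu a/2}$. The second is at least $(a/8)e^{\nu\sqrt a}$, as follows by integrating over $[a/2,a]$ and using $\mathsf T_\nu(1+2s)\ge\frac12(1+\sqrt s)^{2\nu}\ge\frac12e^{\nu\sqrt s}$.

Let $\kappa$ be $h^4$ divided by the number of indices $(\theta,\lambda)$, so that $\kappa\ge h^C$. In the two cases put
\[
a_0=C_3h\log(1/h)\qquad\text{and}\qquad a_0=\big(C_3h\log(1/h)\big)^2 .
\]
For a large constant $C_3$ and all small $h$, one has $a_0\le1$ and $\kappa\, q(a_0)\ge2\|p\|$.

\emph{Definition and order.} For each pair define
\[
Y_t=\frac{\Phi_t-P^*}{2R},\qquad
E_t=\begin{cases}q(Y_t)&\text{if }B_t\ge P^*-R,\\ 0&\text{otherwise.}\end{cases}
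\]
With $\eta=2Ra_0+C_1(1+T)h^4$, the certificate is
\[
V_t=\max(P^*,U_t)+\eta+\kappa\sum_{\text{pairs}}E_t .
\]
Suppose that $B_t\ge P^*-R$. By Lemma \ref{lem:pairs}(c), $Y_t$ is then the integral over $[t-1,t]$ of $(B_t-P^*+\chi(s))/(2R)$, and this integrand is at least $-1$. Writing powers as multiple integrals shows that $E_t$ has order at most $(\nu+1)+(2\nu+1)\le k$. For $q(a)=(1+a)^\nu$, its integrand is a product of nonnegative factors.

\emph{Monotonicity and initial value.} Each $E_t$ is a nonnegative, nondecreasing function of the pair $(B_t,\Phi_t)$. Lemma \ref{lem:pairs}(b) therefore gives \eqref{eq:c3}. Lemma \ref{lem:pairs}(a) gives $E_1\le1$, so $V_1\le\gamma:=P^*+\eta+h^4$.

\emph{Domination.} For $1\le t\le2$, one has $U_t\ge p(w(t))$. For $t>2$, use the pair with $t-h^4\le\theta<t$. It depends only on $w(t)$, and satisfies $p(w(t))\le\Phi_t+C_1(1+T)h^4$. If $Y_t\le a_0$, then $p(w(t))\le P^*+\eta$. Otherwise $B_t\ge\Phi_t-R\ge P^*-R$, and so $\kappa E_t\ge2\|p\|\ge p(w(t))-P^*$. In every case, $V_t-p(w(t))$ is a nonnegative function of the node values plus a sum of terms $\kappa E_t$. This proves \eqref{eq:c2}, and shows that $V$ is conic for the first choice of $q$.

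Finally, $\gamma-P^*=O(h^2a_0+h^4)$. This is $O(h^3\log(1/h))$ in the conic case and $O(h^4\log^2(1/h))$ in the general case.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Long Horizons}
The gaps in Theorem \ref{thm:lower} are small, but an unstable mode can amplify them inside a fixed state set.

\begin{thm}\label{thm:long}
There are a time-invariant polynomial DDE on $X=[-1,1]^6$, a history class and a quadratic objective, all independent of $T$, that satisfy A1--A3 with $P^*=1$ for every $T\ge2$, and for which
\[
\Pg_k\ge8/5\qquad\text{whenever}\qquad 240\,(6k)^4\le e^{T-2}.
\]
\end{thm}

\begin{proof}
Let $g(t)=(e^t-(1+2t)e^{-t})/4$. Then $g\ge0$ on $\R$, $g(0)=0$, $\dot g-g=te^{-t}$, and $\ddot g+2\dot g+g=e^t$. Consider first the linear system
\[
\dot u=-u,\quad \dot v=-v+u(t-1),\quad \dot r=-r+v,\quad \dot b=-b+v(t-1),\quad \dot y=y+Z,
\]
where $Z=b(t-1)-e^2(r-2v)-g(-2)\,u(t-1)$. Admissible histories have $u\in[0,1]$, $y\in[-1,0]$ and $v=r=b=0$. With $a$ defined as in Theorem \ref{thm:lower},
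\[
v(t)=\int_0^te^{s-t}a(s)\,ds,\qquad r(t)=\int_0^t(t-s)e^{s-t}a(s)\,ds,\qquad b(t)=r(t-1).
\]
Differentiation then verifies
\begin{equation}\label{eq:ylong}
y(t)=e^ty(0)-\int_{t-2}^tg(t-s-2)\,a(s)\,ds .
\end{equation}
Thus $u,v,r,b\in[0,1]$ and $y\le0$ along admissible trajectories. Now replace $y$ by the two states $(y_1,y_2)=(y,1)/\sqrt{1+y^2}$, which obey
\[
\dot y_1=y_2^2\,(y_1+y_2Z),\qquad \dot y_2=-y_1y_2\,(y_1+y_2Z).
\]
Their histories range over the image of $[-1,0]$. The new system is polynomial and stays in $X$. The objective $p=(1+y_1)^2$ has $P^*=1$.

Let $\tilde\rho(s)=e^s\rho_\sigma(s)/6$, with $\rho_\sigma$ from \eqref{eq:rho}. Define $x^\sigma$ by
\[
a=\tfrac12+\ddot{\tilde\rho}+2\dot{\tilde\rho}+\tilde\rho\quad\text{on }[0,1),\qquad u(0)=0,\qquad y\equiv\frac{e^{-2}}6\int_0^1\rho_\sigma\quad\text{on }[-1,0].
\]
Since $|\ddot\rho_\sigma+4\dot\rho_\sigma+4\rho_\sigma|\le1$ and $e/6<1/2$, one has $0\le a\le1$. The history is again admissible exactly when $\Sigma(\sigma)\le0$. The part of $r$ that depends on $\sigma$ is $\tilde\rho$. For $t\in[1,2]$, integration by parts shows that $\tilde\rho$ contributes $\int_0^1e^{t-s-2}\tilde\rho(s)\,ds=e^ty(0)$ to the integral in \eqref{eq:ylong}. On $[1,2]$, therefore, only $b$ depends on $\sigma$, and it does so through $\tilde\rho(t-1)$.

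For a certificate of order $k$ with bound $\gamma$, the function $W(\sigma)=V_2(x_2^\sigma)$ is thus $k$-local. It is at most $\gamma$ on $\{\Sigma\le0\}$, and satisfies $W(\sigma)\ge p(x^\sigma(T))\ge0$. The hypothesis forces $T\ge3$. When $\Sigma(\sigma)=2/N$, it gives
\[
y(T)=e^Ty(0)=\frac{e^{T-2}}{180N^4}\ge\frac43,
\]
so $y_1(T)\ge4/5$. Lemma \ref{lem:rise}(a) yields $\gamma\ge\frac12(9/5)^2>8/5$.
\end{proof}

\subsection{Longer Memory}
Another possible remedy is to let $V_t$ read $x$ on $[t-m,t]\cap[-1,T]$ for an integer $m\ge1$. A \emph{certificate with memory $m$} is a family of such functionals of order $k$ that satisfies \eqref{eq:cert} along admissible trajectories. For $t\ge m+1$, when the window has left $[-1,1)$, it must also satisfy \eqref{eq:c2} and \eqref{eq:c3} along every $X$-valued solution started at time $0$. Conic and sampled certificates are defined as before, on these windows. For $m=1$, these are the only requirements used in Theorem \ref{thm:lower}.

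\begin{thm}\label{thm:memory}
For each $m\ge1$ there is a linear time-invariant system with a clock, a box of histories and a cubic objective, which satisfies A1--A3 with $T=m+2$ and $P^*=0$, and has the following property. For some $c_m>0$ and all $k\ge1$, general, conic and sampled certificates of order $k$ with memory $m$ have bounds at least $c_mk^{-m-3}$, $c_mk^{-m-2}$ and $c_mk^{-m-1}$, respectively.
\end{thm}

\begin{proof}
Put $d=m+1$. The states are $u,r_0,\dots,r_m,b_1,\dots,b_m,y,c$. With the abbreviations $r_d(t)=u(t-1)$ and $b_0=r_m$, the dynamics are
\[
\dot u=0,\quad \dot r_i=r_{i+1},\quad \dot b_i=b_{i-1}(t-1),\quad \dot c=1,\quad
\dot y=(-1)^db_m(t-1)+\sum_{i=0}^d(-1)^{m-i}\frac{d^i}{i!}\,r_i .
\]
Admissible histories have $u\in[0,1]$, $y\in[-1,0]$, and all other states zero. The objective is $p=(c-d)^2y$. Let $X$ be a cube containing all the solutions obtained when $|y|\le1$ is allowed in the history. One has $b_i(t)=r_{m-i}(t-i)$, and repeated integration by parts gives
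\[
y(t)=y(0)-\int_{t-d}^t\frac{(s-t+d)^d}{d!}\,a(s)\,ds .
\]
Hence $P^*=0$.

Choose a smooth $\varphi$ supported in $(0,1)$ with $|\varphi^{(d)}|\le1$ and $\epsilon:=(-1)^d\int\varphi>0$. Define $\rho_\sigma$ as in \eqref{eq:rho}, with $N^{-d}$ in place of $N^{-2}$. Take $a=\frac12+\rho_\sigma^{(d)}$ on $[0,1)$, $u(0)=0$, and the constant history
\[
y\equiv(-1)^d\int_0^1\rho_\sigma=\epsilon N^{-m-2}\,\Sigma(\sigma).
\]
On the window $[1,d]$, integration by parts shows that $y$ does not depend on $\sigma$. Neither do $u$, $c$ or the $r_i$. The state $b_i$ depends on $\sigma$ only on $(i,i+1)$, through $\rho_\sigma^{(m-i)}(t-i)$. Each point of the window thus reveals at most one coordinate, and the endpoint $d$ reveals none. Finally, $p(x^\sigma(d))=0$ and $p(x^\sigma(d+1))=y(0)$. Lemma \ref{lem:rise} applies to the value of $V_d$ exactly as in Theorem \ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:concl}

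Adding integrals to the functionals of \cite{mkms} does not yield an exact peak estimation method at any finite order, even for linear dynamics. Under A1--A3, the worst-case exponents for the certificates of Definition \ref{def:cert} are $2$ for sampled functionals, $3$ when domination is checked under the integral sign, and $4$ in general.

Two questions are left open. The first is whether the logarithms in Theorem \ref{thm:upper} are needed. The second is whether the same upper bounds hold for smooth kernels tested on all piecewise continuous segments, with the decrease condition also checked under the integral sign in the conic case. The lower bounds already apply in that setting.

\appendix

\section{Proofs of the Sensitivity Lemmas}\label{app:sens}

\subsection{Proof of Lemma \ref{lem:late}}
For $\zeta\in[0,1]$ put
\[
w_t^\zeta=\zeta x_t+(1-\zeta)\bar x_t,\qquad g(t,\zeta)=G_t(w_t^\zeta).
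\]
The segment $w_t^\zeta$ is $M_1$-Lipschitz and has the same two end values as $x_t$. Let $t$ and $t'=t+\Delta$ lie in $[2,\theta]$ and in one closed grid cell, with $\Delta>0$. Let $z$ be the segment at time $t'$ of the solution started from $w_t^\zeta$, so that $g(t,\zeta)=G_{t'}(z)$.

On $[t,t']$, both $\dot z$ and $\dot x$ equal $f(t,x(t),x(t-1))+O(\Delta)$. Hence $w_{t'}^\zeta-z$ is $O(\Delta^2)$ at $t'$ and is $O(\Delta)$ on $[t,t']$. On $[t'-1,t]$ it equals $(1-\zeta)\delta$, where $\delta=\bar x_{t'}-\bar x_t$.

The function $\delta$ vanishes outside the two end cells. In each of them it is the difference of two chords of $x$ that share one endpoint, while their other endpoints are $\Delta$ apart. The slopes differ by at most $M_2\Delta/2$, because $\dot x$ is $M_2$-Lipschitz. Thus $\|\delta\|\le M_2h\Delta/2$ and $\int|\delta|\le M_2h^2\Delta$. Expansion \eqref{eq:taylor} at $w_{t'}^\zeta$ now gives
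\begin{equation}\label{eq:increment}
g(t',\zeta)-g(t,\zeta)=(1-\zeta)\int_{t'-1}^{t}K_{t'}(s;w_{t'}^\zeta)\cdot\delta(s)\,ds+O(\Delta^2).
\end{equation}

For $\zeta=0$ the increment is $O(h^2\Delta+\Delta^2)$. Summing over partitions that contain the grid points, with mesh tending to zero, shows that $g(\cdot,0)$ is $Ch^2$-Lipschitz.

Next subtract $(1-\zeta)$ times the case $\zeta=0$ from \eqref{eq:increment}. By \eqref{eq:interp}, the two kernels differ by $O(\zeta h^2)$. The increment of $g(\cdot,\zeta)-(1-\zeta)g(\cdot,0)$ is therefore $O(\zeta h^4\Delta+\Delta^2)$, and the same summation shows that this function is $C\zeta h^4$-Lipschitz. Divide it by $\zeta$ and let $\zeta\to0$. By \eqref{eq:taylor}, the pointwise limit is $\tilde G_t(x_t)$, which is thus $Ch^4$-Lipschitz. \qed

\subsection{Proof of Lemma \ref{lem:label}}
For $z\in\Reg_2$, let $x$ and $\ell$ be the solution and the adjoint generated by the segment $\bar z$ at time $2$. Let $\Lambda(z)$ be the vector $(x(j),\ell(j))_{j=2}^{\lfloor\theta\rfloor}$, with each entry rounded down to $h^2\Z$. These entries are uniformly bounded and there are at most $2nT$ of them. Hence there are at most $h^{-C}$ labels.

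Suppose that $\Lambda(z)=\Lambda(z')$, and fix $s\in[1,2]$. The first step is the estimate
\begin{equation}\label{eq:causal}
|K_2(s;\bar z)-K_2(s;\bar z')|\le C\epsilon,\qquad \epsilon=h^2+\max_{[1,s]}|\bar z-\bar z'| .
\end{equation}
Write $I_j=[j,j+s-1]$, and use primes for the objects generated by $\bar z'$. One has $|x-x'|\le\epsilon$ on $I_1$. For $2\le j\le\lfloor\theta\rfloor$, the restriction of $x$ to $I_j$ solves an ordinary differential equation with initial value $x(j)$ and input $x|_{I_{j-1}}$. The initial values of $x$ and $x'$ differ by $O(h^2)$, because the labels agree. Gr\"onwall's inequality and upward induction on $j$ give $|x-x'|\le C\epsilon$ on these intervals. The Jacobians $A_0$ and $A_1$ therefore differ by $O(\epsilon)$ there.

On $I_j\cap[2,\theta]$, read \eqref{eq:adjoint} forward in time from $\ell(j)$. It is a linear ordinary differential equation forced by the values of $A_1^\top\ell$ on $I_{j+1}$. The forcing vanishes for $j=\lfloor\theta\rfloor$, and both adjoints vanish after $\theta$. Downward induction on $j$ gives $|\ell-\ell'|\le C\epsilon$ on each $I_j$ with $2\le j\le\lfloor\theta\rfloor$. Since $s+1\in I_2$, this proves \eqref{eq:causal}.

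For each grid point $s_0\in[1,2]$, call two segments in $\Reg_2$ equivalent if they have the same label and the same values on $h\Z\cap[1,s_0]$. Choose a representative of each class. For $s\in[s_0,s_0+h)\cap[1,2]$, define $\hat K(s;z)=K_2(s;\bar z')$, where $z'$ represents the class of $z$. This kernel is bounded and has the required dependence on $z$.

If $s_0\ge1+h$, then $z$ and $z'$ agree at $s_0-h$ and at $s_0$. Their second differences with step $h$ are at most $M_2h^2$, so $|\bar z-\bar z'|\le2M_2h^2$ on $[1,s]$. If $s_0=1$, the Lipschitz bound gives $|\bar z-\bar z'|\le2M_1h$ on $[1,s]$. By \eqref{eq:causal}, the difference $\hat K(s;z)-K_2(s;\bar z)$ is $O(h)$ on the first cell and $O(h^2)$ elsewhere. Its $L^1$ norm is thus $O(h^2)$, and \eqref{eq:interp} gives $|J(z)-\tilde G_2(z)|\le Ch^4$. Finally, $|\tilde G_2(z)-G_2(z)|\le Ch^4$ by \eqref{eq:interp} and \eqref{eq:taylor}. \qed

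\end{document}
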